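\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{{\cal K}}
\newcommand{\Nor}{{\cal N}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\title{{\bf Constant correlation is the only obstacle: shortest valid confidence intervals under convex assumptions on Gaussian dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}~\\
A single Gaussian vector is observed, and its covariance matrix is only known to lie in a given convex set. For every such set and every positive definite matrix in it, the smallest expected length that a valid confidence interval for a regression coefficient can have at that matrix is determined, up to a factor depending on the confidence level alone. For a common mean, the length is governed by the largest constant covariance that the assumptions approximately permit. A necessary and sufficient condition is given for ignorance of the covariance matrix to cost nothing asymptotically. If the assumptions declare certain pairs of observations independent, the results become combinatorial. Valid intervals can shrink on i.i.d.\ data if and only if there are infinitely many disjoint such pairs. They can shrink at the usual rate if and only if these pairs make up a positive fraction of all pairs. A model check can make the textbook interval safe if and only if this fraction tends to one.

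\section{Introduction}\label{sintro}
Standard errors rest on assumptions about dependence, and the data can check only some of them. \citet{Hennig} demonstrated this for Gaussian observations with a constant correlation $\rho>0$. Their deviations from the sample mean are distributed exactly like those of an i.i.d.\ sample, and neither $\rho$ nor the mean is empirically identifiable, i.e., consistently estimable. Hennig concluded that independence must largely be justified by knowledge of the subject matter.

Such knowledge is usually partial. It may say that certain observations cannot have influenced each other, or that covariances decay with distance. This raises the question how much has to be assumed, and how much can be left to the data. Here the assumptions are a convex set $\K$ of covariance matrices, and a confidence interval has to keep its level on all of $\K$. The problem is to find how short it can be if the true matrix is a given $\Sigma_0\in\K$, for example if the observations happen to be i.i.d.

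Special sets $\K$ have been studied intensively. \citet{IbrMul10}, building on \citet{BakSze06}, give valid intervals for independent clusters. \citet{KojSon23} prove impossibility results for large clusters and partial results for dependency graphs; see also \citet{ACZ} and \citet{ParJun26} on variances and covariances under such graphs. \citet{PrePot16} and \citet{PotPre18} study when tests under unknown autocorrelation break down and when their size can be controlled. \citet{EMW15} and \citet{MulWat22} compute efficiency bounds numerically from approximately least favourable mixtures. To my knowledge, matching bounds for general $\K$ have not been available, not even for general dependency graphs.

The solution below uses a modulus of continuity. This idea comes from \citet{DonLiu91}, and was developed for confidence intervals by \citet{Low97}, \citet{CaiLow04} and \citet{ArmKol18}. In the Gaussian version of that theory the mean lies in a convex set and the covariance matrix is known, so that the relevant statistics have known variances. In the present problem they are indefinite quadratic forms, and their variances need not be bounded on $\K$. It turns out that no bound is needed, because a quadratic form with a large variance is unlikely to be small.

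Section \ref{spairs} explains this in a guiding example. Section \ref{smain} contains the definitions and the general theorems. Section \ref{sgraph} evaluates them for assumptions about pairs of observations, and Section \ref{scheck} determines when a model check can justify the textbook interval. Section \ref{sliterature} treats examples from the literature, and Section \ref{sconc} discusses the implications. The Appendix collects the proofs.

\section{Independence within disjoint pairs}\label{spairs}
\begin{example}\label{epairs}
Let $n$ be even and $X_1,\ldots,X_n$ jointly Gaussian with common mean $\mu$. Assume only that $X_{2i-1}$ is independent of $X_{2i}$ for each $i$. Variances and all other correlations are arbitrary. Then $\mu$ is not empirically identifiable, because all odd-numbered observations may coincide, and all even-numbered ones too.

Nevertheless,
\[
\hat V=\bar X^2-\frac2n\sum_{i=1}^{n/2}X_{2i-1}X_{2i}
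\]
is unbiased for $\Var(\bar X)$ throughout the model. It is a poor estimator, and it is often negative. For i.i.d.\ data it is of order $n^{-1/2}$. The next lemma turns it into a confidence interval that is valid in the whole model and has length of order $n^{-1/4}$ for i.i.d.\ data. By Theorem \ref{tgraph}, this order cannot be improved.
\end{example}

The tool is an inequality of \citet[Theorem 8]{CarWri01}. There is a universal constant $C_0$ such that, for every random vector $X$ with a log-concave distribution (in particular every Gaussian vector) and every polynomial $Q$ of degree at most two with $E|Q(X)|>0$,
\begin{equation}\label{ecw}
P\{|Q(X)|\le\epsilon E|Q(X)|\}\le C_0\sqrt\epsilon\quad\mbox{for all }\epsilon>0.
\end{equation}
Put $q_\alpha=C_0(2/\alpha)^{3/2}$.

\begin{lemma}\label{lvalid}
Let $X$ be log-concave, let $T$ be a linear function of $X$ with $ET=\mu$, and let $\hat V$ be a polynomial in $X$ of degree at most two with $E\hat V\ge\Var(T)$. Then, for $\alpha\in(0,1)$,
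\[
P\{|T-\mu|\le q_\alpha|\hat V|^{1/2}\}\ge1-\alpha.
\]
\end{lemma}
For Gaussian errors and a nonnegative jackknife variance estimator, \citet{Hansen22} obtains a bound of this kind with the Cauchy quantile. Here it is essential that $\hat V$ may be negative. The constant $q_\alpha$ has not been optimised.

\section{Hidden variance and the shortest valid interval}\label{smain}
Let ${\cal L}(X)=\Nor_n(D\beta,\Sigma)$, where $D$ is a known $n\times p$ matrix of rank $p<n$, $\beta\in\R^p$ is unknown, and $\Sigma$ lies in a convex set $\K$ of positive semidefinite matrices. The target is $\mu=c'\beta$ with $c\ne0$. The {\em common mean model} has $D=\one=(1,\ldots,1)'$ and $c=1$.

Throughout, $0<\alpha\le1/4$, $z=\Phi^{-1}(1-\alpha/2)$ and $J=\one\one'$. The Frobenius norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. Fix a positive definite $\Sigma_0\in\K$, called the working model.

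\begin{definition}
A confidence set $C(X)\subseteq\R$ with measurable graph is {\bf valid} if $P_{\beta,\Sigma}\{c'\beta\in C(X)\}\ge1-\alpha$ for all $\beta$ and all $\Sigma\in\K$. With $|C|$ denoting Lebesgue measure, the {\bf shortest valid length} at $\Sigma_0$ is
\[
L=L(\K,\Sigma_0)=\inf_{C\ {\rm valid}}\ \sup_\beta E_{\beta,\Sigma_0}|C(X)|.
\]
\end{definition}

Let $T$ be the generalised least squares estimator of $\mu$ under $\Sigma_0$, and $v_0=\Var_{\Sigma_0}(T)$. Choose an $n\times(n-p)$ matrix $N$ with $N'D=0$ and $N'\Sigma_0N=I$. Under $\Sigma_0$, the standardised residuals $U=N'X$ are standard Gaussian and independent of $T$. Under $\Sigma$ their covariance matrix is $I+\Delta(\Sigma)$, where $\Delta(\Sigma)=N'(\Sigma-\Sigma_0)N$. The norm of $\Delta(\Sigma)$ does not depend on the choice of $N$.

\begin{definition}
The {\bf hidden variance} at $\Sigma_0$ is
\[
\omega^2=\omega^2(\K,\Sigma_0)=\sup\{\Var_\Sigma(T):\ \Sigma\in\K,\ \|\Delta(\Sigma)\|\le1\}\in[v_0,\infty].
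\]
\end{definition}
This is the largest variance of $T$ that the assumptions allow without much change in the distribution of the residuals. Finding it means maximising a linear function over a convex set. The following theorem is the main result.

\begin{theorem}\label{tmain}
For all $n$, $D$, $c$, all convex $\K$ and all positive definite $\Sigma_0\in\K$,
\[
\tfrac12\,\omega\le L\le3q_\alpha\,\omega.
\]
If $\omega<\infty$, the upper bound is achieved by an interval $T\pm q_\alpha|\hat V|^{1/2}$, where $\hat V$ is a constant plus a quadratic form in $U$. This interval keeps its level for every log-concave distribution with mean $D\beta$ and covariance matrix in $\K$. If $\K$ is a cone, one interval achieves the upper bound at all $\sigma^2\Sigma_0$, $\sigma>0$, simultaneously.
\end{theorem}
Thus no use of the data, however nonlinear, improves on one quadratic form by more than a constant factor. Choosing a quadratic variance estimator by optimisation has precedents in \citet{Rao71} and \citet{HMS21}. The comparison here is with all valid confidence sets.

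In the common mean model, the covariance matrix $\Sigma_0+\tau^2J$ arises from adding the same $\Nor(0,\tau^2)$ variable to all observations. For $\Sigma_0=I$ this is Hennig's example, with $\rho=\tau^2/(1+\tau^2)$. Up to constants, this one family accounts for all loss of precision.

\begin{theorem}\label{tconst}
In the common mean model let
\[
\tau_*=\sup\left\{\tau\ge0:\ \TV\big(\Nor(0,\Sigma_0+\tau^2J),\Nor(0,\Sigma)\big)\le\tfrac14\mbox{ for some }\Sigma\in\K\right\}.
\]
Then
\[
\tfrac43(v_0+\tau_*^2)^{1/2}\le L\le13q_\alpha(v_0+\tau_*^2)^{1/2}.
\]
If $\K$ is closed, then $L=\infty$ if and only if $\Sigma_0+\tau^2J\in\K$ for all $\tau$.
\end{theorem}
The approximation in the definition of $\tau_*$ matters. Example \ref{epairs} permits no positive constant correlation exactly, yet $\tau_*^2$ is of order $n^{-1/2}$.

Somebody who knew $\Sigma=\Sigma_0$ would use an interval of length $2z\sqrt{v_0}$. The hidden variance also determines when this length can be matched, including the constant.

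\begin{theorem}\label{tfree}
Always $L\ge2z\sqrt{v_0}$. For fixed $\alpha$ and any sequence of problems $(D,c,\K,\Sigma_0)$,
\[
\frac{L}{2z\sqrt{v_0}}\to1\quad\mbox{if and only if}\quad\frac{\omega^2}{v_0}\to1.
\]
\end{theorem}

The analyst does not have to commit to a single working model.
\begin{theorem}\label{tclass}
Let $\K_0\subseteq\K$ be convex with $\Sigma_0\in\K_0$ and $\Lambda^{-1}\Sigma_0\preceq\Sigma_1\preceq\Lambda\Sigma_0$ for all $\Sigma_1\in\K_0$. With $\bar\omega=\sup_{\Sigma_1\in\K_0}\omega(\K,\Sigma_1)$,
\[
\tfrac12\,\bar\omega\le\inf_{C\ {\rm valid}}\ \sup_{\beta,\ \Sigma_1\in\K_0}E_{\beta,\Sigma_1}|C(X)|\le6q_\alpha\Lambda^{3/2}\,\bar\omega.
\]
\end{theorem}

\begin{remark}\label{rconvex}
Convexity of $\K$ cannot be dropped. In the common mean model let $\Sigma_0=I$, and let $\K$ consist of $I$ and the $n$ matrices obtained from $I+J$ by adding 2 to one diagonal entry. These have $\|\Delta\|=2(1-1/n)$, so $\omega^2=1/n$ for $n\ge3$. But raising the variance of one randomly chosen coordinate of $\Nor(0,I)$ changes the distribution by $o(1)$ in total variation, as the likelihood ratio is an average of i.i.d.\ variables with mean one. Valid sets therefore have coverage at least $1-\alpha-o(1)$ under $I+J$, and Lemma \ref{lreduce} gives $L\ge4/3$ for large $n$.
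\end{remark}

\section{Assumptions about pairs of observations}\label{sgraph}
From now on the common mean model is considered. Let $H$ be a graph on $\{1,\ldots,n\}$ whose edges are the pairs assumed to be {\em independent}, so that its complement is a dependency graph. Let $\K(H)$ be the set of all covariance matrices with $\Sigma_{ij}=0$ for $\{i,j\}\in H$. Write $e(H)$ for the number of edges, and $H-S$ for the graph left after removing a set $S$ of vertices.

\begin{definition}
The {\bf pair number} of $H$ is
\[
\kappa(H)=\min_{S\subseteq\{1,\ldots,n\}}\max\left\{|S|,\ \sqrt{e(H-S)}\right\}.
\]
\end{definition}
So $\kappa(H)\le k$ means that removing at most $k$ observations leaves at most $k^2$ pairs that are assumed independent. The pair number takes over the role of the sample size. Below, $1/0=\infty$, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues.

\begin{theorem}\label{tgraph}
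\begin{enumerate}
\item[(a)] For every graph $H$ and every positive definite $\Sigma_0\in\K(H)$,
\[
\frac12\sqrt{\frac{\lambda_{\min}(\Sigma_0)}{\kappa(H)}}\le L(\K(H),\Sigma_0)\le4q_\alpha\sqrt{\frac{\lambda_{\max}(\Sigma_0)}{\kappa(H)}}.
\]
One interval, depending only on $H$ and $\alpha$, achieves the upper bound for all $\Sigma_0$.
\item[(b)] Let $\K$ be the set of covariance matrices with $|\Sigma_{ij}|\le b_{ij}$ for $i<j$, where $b_{ij}\in[0,\infty]$ are given. Let $H_t$ consist of the pairs with $b_{ij}\le t$, and $r=\inf_{t\ge0}\max\{t,1/\kappa(H_t)\}$. Then
\[
\tfrac12\sqrt r\le L(\K,I)\le4q_\alpha\sqrt r.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cgraph}
Let $H$ be a graph on the positive integers, $H_n$ its restriction to $\{1,\ldots,n\}$, and $L_n=L(\K(H_n),I)$. Then
\begin{enumerate}
\item[(a)] $L_n<\infty$ if and only if $H_n$ has an edge,
\item[(b)] $L_n\to0$ if and only if $H$ contains infinitely many disjoint edges,
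\item[(c)] $L_n=O(n^{-1/2})$ if and only if $\liminf e(H_n)/n^2>0$.
\end{enumerate}
\end{corollary}
By (b) and Example \ref{epairs}, a parameter that is not empirically identifiable can still be located with arbitrary precision and guaranteed coverage when the data are well behaved.

\section{When checking independence is enough}\label{scheck}
A common practice is to inspect the residuals $e=X-\bar X\one$ and, if nothing is found, to report $\bar X\pm z\hat\sigma/\sqrt n$, where $\hat\sigma^2=e'e/n$. Formally, a {\em check} is a sequence of events ${\cal C}_n$, invariant under $X\mapsto a\one+bX$ for $b\ne0$, whose probabilities tend to one for i.i.d.\ Gaussian data. Given graphs $H_n$ on $\{1,\ldots,n\}$, call a check {\em safe} if
\[
\limsup_{n\to\infty}\ \sup_{\mu,\ \Sigma\in\K(H_n)}P_{\mu,\Sigma}\big({\cal C}_n\cap\{|\bar X-\mu|>z\hat\sigma/\sqrt n\}\big)\le\alpha.
\]
Let $g_n$ be the number of pairs that are {\em not} assumed independent, and let $G$ be their adjacency matrix, with zero diagonal.

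\begin{theorem}\label{tcheck}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $g_n/n^2\to0$.
\item[(b)] A safe check exists.
\item[(c)] $\sqrt n\,L(\K(H_n),I)\to2z$.
\item[(d)] $n\Var(\bar X)$ has an estimator that is consistent uniformly over all $\mu$ and all $\Sigma\in\K(H_n)$ with $\Sigma\preceq2I$.
\end{enumerate}
In this case, with $\delta_n=((n+g_n)/n^2)^{1/4}$, a safe check is given by
\begin{equation}\label{echeck}
\hat\sigma>0,\quad|e'Ge|\le\delta_nn\hat\sigma^2,\quad|\one'Ge|\le\delta_nn^{3/2}\hat\sigma,\quad\sum_{i=1}^ne_i^4\le4n\hat\sigma^4.
\end{equation}
\end{theorem}
Statements (b) and (c) involve no bound on variances, eigenvalues or the maximum degree. The proof shows that, under (a), $\sqrt n(\bar X-\mu)/\hat\sigma$ is asymptotically standard Gaussian along every sequence of permitted distributions that passes (\ref{echeck}) with probability bounded away from zero.

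\section{Examples from the literature}\label{sliterature}
In these examples $\Sigma_0=I$, and $\asymp$ means equality up to factors depending on $\alpha$ only.

\begin{example}
Assume independent clusters, the largest of which has size $n-k$. \citet{KojSon23} show that the mean cannot be consistently discriminated with a single cluster, and that it can with two large ones. Removing everything outside the largest cluster gives $\kappa\le k$. After removing any $k/2$ or fewer observations, at least $k/2$ remain, each with at least $k/2$ neighbours in $H$. Hence $\kappa\ge k/3$, and
\[
L\asymp k^{-1/2}
\]
for all configurations of cluster sizes.

For clusters, Theorem \ref{tcheck}(a) is their condition for consistent estimation of $n\Var(\bar X)$. For general dependency graphs, their Corollary 4.2 leaves a gap. It requires the absence of cliques of order $n$, and gives $d_{\max}^2d_{\rm av}=o(n)$ as sufficient, in terms of the maximum and average degree. For Gaussian data with $\Sigma\preceq2I$, Theorem \ref{tcheck} closes the gap: the condition is $d_{\rm av}=o(n)$.
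\end{example}

\begin{example}
In two-way clustering \citep{CGM11}, observations are assumed independent if they share neither a row nor a column of a table. With equal cell sizes and at least two rows and two columns, $e(H)\ge n^2/8$. Then $L\asymp n^{-1/2}$ by (\ref{ekappa}), even for a $2\times2$ table. A safe check exists if and only if the numbers of rows and of columns both diverge.
\end{example}

\begin{example}
For stationary time series, \citet{PrePot16} show how covariance matrices near a multiple of $J$ can make robust tests break down. Suppose instead that the series is $m$-dependent and not necessarily stationary, and put $k=n-1-m\ge1$. Then $H$ has $k(k+1)/2$ edges and maximum degree $k$, and removing the first $k$ observations removes all edges. So $k/4\le\kappa\le k$ and $L\asymp(n-1-m)^{-1/2}$. In particular, allowing arbitrary dependence up to lag $0.99n$ costs only a constant factor on i.i.d.\ data.
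\end{example}

\begin{example}
\citet{Hennig} remarks that a constraint on the variance would make the data informative about $\rho$. Let $\K$ be the set of all correlation matrices, so that variances are known and nothing else is. Then $1-\hat\sigma^2$ is unbiased for $\Var(\bar X)$ and has order $n^{-1/2}$ under $I$. Conversely, the constant correlation $\rho=(n-1)^{-1/2}$ has $\|\Delta\|=1$, so $\omega^2\ge\rho$. Lemma \ref{lvalid} and Theorem \ref{tmain} give $L\asymp n^{-1/4}$.
\end{example}

\begin{example}\label{eperm}
\citet{Hennig} also argues that little can be learnt about dependence without a meaningful order or external variables. Such ignorance is expressed by a convex cone $\K\ni I$ that is invariant under permutations of the observations. Let $\bar\rho<1$ be the supremum of the constant correlations in $\K$. Averaging $\Sigma$ over all permutations preserves $\Var(\bar X)$ and does not increase $\|\Delta\|$. It thus suffices to maximise over matrices $\sigma^2((1-\rho)I+\rho J)$, which gives
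\[
\omega^2=\left(1+\frac1{\sqrt{n-1}}\right)\left(\frac1n+\frac{\bar\rho}{1-\bar\rho}\right).
\]
Up to constants, valid intervals must be as long on i.i.d.\ data as if the largest permitted constant correlation were known to be present.
\end{example}

\section{Conclusion}\label{sconc}
Under convex assumptions on a Gaussian covariance matrix, one number determines the attainable precision up to a constant factor. For a common mean, it is the amount of constant covariance that the assumptions fail to exclude. Hennig's example is in this sense the only one, and other kinds of dependence are harmful only to the extent that they can imitate it.

Knowledge of the subject matter remains indispensable, as Example \ref{eperm} shows, but little of it may be enough. Independence within disjoint pairs yields shrinking intervals, and independence of a fixed fraction of all pairs yields the usual rate. Reporting the textbook interval after a successful check demands much more. Among assumptions of the form $\K(H)$, it can be justified only by those that declare almost all pairs independent in advance.

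The results have limitations. Apart from the situation of Theorem \ref{tfree}, they do not give the exact constant, and $q_\alpha$ is too conservative for routine use. The upper bounds need a distributional assumption such as log-concavity. Non-convex assumptions, such as a dependency graph that is sparse but unknown, are covered only through their convex hull, which may be wasteful.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: Proofs}
\subsection*{Proof of Lemma \ref{lvalid}}
Let $s^2=\Var(T)$; the case $s=0$ is trivial. Put $k=(2/\alpha)^{1/2}$. If the interval misses $\mu$, then $|T-\mu|>ks$ or $|\hat V|\le k^2s^2/q_\alpha^2$. The first event has probability at most $\alpha/2$ by Chebyshev's inequality. Since $s^2\le E|\hat V|$, the second has probability at most $C_0k/q_\alpha=\alpha/2$ by (\ref{ecw}).

\subsection*{Auxiliary results}
Let $M$ be symmetric with $\|M\|\le1/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback--Leibler divergence satisfies
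\begin{equation}\label{ekl}
{\rm KL}\big(\Nor(a,I+M),\Nor(0,I)\big)\le\tfrac12(\|M\|^2+a'a).
\end{equation}
Pinsker's inequality $\TV\le({\rm KL}/2)^{1/2}$ gives
\begin{equation}\label{etv}
\TV\big(\Nor(0,I+M),\Nor(0,I)\big)\le\|M\|/2.
\end{equation}
Under $\Nor(0,I)$, the likelihood ratio of $\Nor(0,I+M)$ has second moment $\det(I-M^2)^{-1/2}\le2$. Hence, for every event $B$,
\begin{equation}\label{econtig}
\Nor(0,I+M)(B)^2\le2\,\Nor(0,I)(B).
\end{equation}
Both (\ref{etv}) and (\ref{econtig}) remain true after taking products with a common probability measure.

Let $h(y)=2\Phi(y)-1$, which is increasing and strictly concave on $[0,\infty)$. The first lemma is a version of the classical Hunt--Stein averaging argument.

\begin{lemma}\label{lreduce}
Let $\Sigma_1$ be positive definite, not necessarily in $\K$. For $j=0,1$ let $Q_j$ be the distribution of $U$ under $\Sigma_j$, and $v_j=\Var_{\Sigma_j}(T\mid U)$. Suppose that $C$ has coverage at least $\gamma_j$ under $(\beta,\Sigma_j)$ for all $\beta$, and that $l=\sup_\beta E_{\beta,\Sigma_0}|C|<\infty$. Then for every $\eta>0$ there are a probability measure $\pi$ on $\R^p$ and a function $\ell\ge0$ on $\R^p\times\R^{n-p}$ such that, with $E_j$ denoting expectation under $\pi\otimes Q_j$,
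\begin{equation}\label{ereduce}
E_0\ell\le l+\eta,\qquad E_jh\left(\frac{\ell}{2\sqrt{v_j}}\right)\ge\gamma_j-\eta,\quad j=0,1.
\end{equation}
In particular, $\gamma_1-\TV(Q_0,Q_1)\ge1/2$ implies $l\ge\frac43\sqrt{v_1}$.
\end{lemma}
\begin{proof}
Let $\hat\beta$ be the generalised least squares estimator under $\Sigma_0$, and $\xi=\hat\beta-\beta$. The map $X\mapsto(\hat\beta,U)$ is a linear bijection; denote its inverse by $x(b,u)$. Choose $l_0$ with $h(l_0/(2\sqrt{v_j}))\ge1-\eta/2$ for $j=0,1$, and put $\ell(b,u)=\min\{|C(x(b,u))|,l_0\}$.

Let $\pi$ be uniform on the ball of radius $R$, and draw $\beta$ from $\pi$ independently of $(\xi,U)$. Any fixed translation changes $\pi$ by $o(1)$ in total variation as $R\to\infty$. By dominated convergence, under either $\Sigma_j$, the distribution of $(\hat\beta,\xi,U)$ is within total variation distance $\epsilon_R\to0$ of that of $(b,\xi,U)$, where $b\sim\pi$ is independent of $(\xi,U)$. Therefore $E_0\ell\le l+l_0\epsilon_R$, and
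\[
P_{\Sigma_j}\{c'b-c'\xi\in C(x(b,U))\}\ge\gamma_j-\epsilon_R.
\]
Given $(b,U)$, the variable $c'\xi=T-\mu$ is Gaussian with variance $v_j$, so it falls into a set of measure $|C|$ with probability at most $h(|C|/(2\sqrt{v_j}))$. Replacing $|C|$ by $\ell$ lowers this bound by at most $\eta/2$. For large $R$ this proves (\ref{ereduce}).

For the last claim, Jensen's inequality gives
\[
h\left(\frac{l+\eta}{2\sqrt{v_1}}\right)\ge E_0h\left(\frac{\ell}{2\sqrt{v_1}}\right)\ge\gamma_1-\eta-\TV(Q_0,Q_1)\ge\frac12-\eta.
\]
Let $\eta\to0$ and use $h^{-1}(1/2)>2/3$.
\end{proof}

\begin{lemma}\label{lmix}
Let $\Sigma\in\K$ and $\Delta=\Delta(\Sigma)$ with $\|\Delta\|\le1$. Put $a=\Var_\Sigma(T)$, $k=\Cov_\Sigma(U,T)$ and $\Sigma_{(\theta)}=(1-\theta)\Sigma_0+\theta\Sigma$ for $\theta\in(0,1)$. Then $k'k\le2a$, the matrix $\Sigma_{(\theta)}\in\K$ is positive definite, and
\begin{equation}\label{emix}
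\Var_{\Sigma_{(\theta)}}(T\mid U)\ge v_0+\theta(a-v_0)-\frac{2\theta^2a}{1+\theta}.
\end{equation}
Moreover, if $\omega^2>(1+\delta)v_0$ with $\delta\in(0,1]$, there is a positive definite $\Sigma_1\in\K$ with
\begin{equation}\label{ebad}
\|\Delta(\Sigma_1)\|\le1/2,\qquad\Var_{\Sigma_1}(T\mid U)\ge(1+\delta^2/16)v_0.
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $kk'\preceq a(I+\Delta)\preceq2aI$. Under $\Sigma_{(\theta)}$,
\[
\Var(T)=v_0+\theta(a-v_0),\quad\Cov(U,T)=\theta k,\quad\Cov(U)=I+\theta\Delta.
\]
From $I\succeq(I+\Delta)/2$ it follows that $I+\theta\Delta\succeq\frac{1+\theta}2(I+\Delta)$. Hence $k'(I+\theta\Delta)^{-1}k\le2a/(1+\theta)$, and the formula for Gaussian conditional variances gives (\ref{emix}).

If $\omega^2>(1+\delta)v_0$, mixing with $\Sigma_0$ yields $\Sigma\in\K$ with $\|\Delta\|\le1$ and $a=(1+\delta)v_0$. For $\theta=\delta/8$, the right side of (\ref{emix}) is at least $(1+\theta\delta-4\theta^2)v_0=(1+\delta^2/16)v_0$.
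\end{proof}

\begin{lemma}\label{lsep}
Let ${\cal A}$ be a convex set of pairs $(M,y)$ of a symmetric matrix and a real number, with $(0,v_0)\in{\cal A}$. Suppose that $y\le\Omega^2<\infty$ for all $(M,y)\in{\cal A}$ with $\|M\|\le1$. Then there are $m\in\R$ and a symmetric $A$ with
\[
v_0\le m\le\Omega^2-\|A\|,\qquad y\le m+\tr(AM)\ \mbox{ for all }(M,y)\in{\cal A}.
\]
\end{lemma}
\begin{proof}
The open convex set ${\cal B}=\{(M,y):\|M\|<1,\ y>\Omega^2\}$ does not meet ${\cal A}$. So there are $\lambda,A,m$ such that $\lambda y-\tr(AM)$ is at most $m$ on ${\cal A}$ and exceeds $m$ on ${\cal B}$. In particular $\lambda v_0\le m<\lambda y$ for $y>\Omega^2\ge v_0$. Thus $\lambda>0$, and $\lambda=1$ may be assumed. Taking the infimum over ${\cal B}$ gives $m\le\Omega^2-\|A\|$.
\end{proof}

\subsection*{Proof of Theorem \ref{tmain}}
For the lower bound, take $\Sigma$ and $a$ as in Lemma \ref{lmix} and $\Sigma_1=\Sigma_{(1/2)}$. Then $v_1\ge a/6$ by (\ref{emix}), and $\TV(Q_0,Q_1)\le1/4$ by (\ref{etv}). A valid set has coverage at least $3/4$ under $\Sigma_1$, so Lemma \ref{lreduce} gives $L\ge\frac43\sqrt{a/6}\ge\sqrt a/2$. Now take the supremum over $\Sigma$.

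For the upper bound, let $\omega<\infty$. Apply Lemma \ref{lsep} to ${\cal A}=\{(\Delta(\Sigma),\Var_\Sigma(T)):\Sigma\in\K\}$ with $\Omega=\omega$, and put
\begin{equation}\label{evhat}
\hat V=m+U'AU-\tr(A).
\end{equation}
Whenever $X$ has mean $D\beta$ and covariance matrix $\Sigma\in\K$,
\[
E\hat V=m+\tr(A\Delta(\Sigma))\ge\Var(T).
\]
Lemma \ref{lvalid} gives the coverage. Under $\Nor(D\beta,\Sigma_0)$, $\hat V$ has mean $m$ and variance $2\|A\|^2$. So $E|\hat V|\le m+\sqrt2\|A\|\le\sqrt2\omega^2$, and the expected length is at most $2^{5/4}q_\alpha\omega\le3q_\alpha\omega$.

If $\K$ is a cone, then $m-\tr(A)+t\{E_\Sigma(U'AU)-\Var_\Sigma(T)\}\ge0$ for all $t>0$ and $\Sigma\in\K$. Hence $E_\Sigma(U'AU)\ge\Var_\Sigma(T)$ and $v_0\le\tr(A)\le m$. So $U'AU$ can replace $\hat V$, and the expected length at $\sigma^2\Sigma_0$ is at most $3q_\alpha\sigma\omega=3q_\alpha\omega(\K,\sigma^2\Sigma_0)$.

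\subsection*{Proof of Theorem \ref{tconst}}
Let $\tau$ belong to the set defining $\tau_*$, and $\Sigma_1=\Sigma_0+\tau^2J$. Total variation distance is translation invariant, so a valid set has coverage at least $1-\alpha-1/4\ge1/2$ under $(\mu,\Sigma_1)$ for all $\mu$. Here $Q_1=Q_0$ and $v_1=v_0+\tau^2$, and Lemma \ref{lreduce} gives the lower bound.

For the upper bound take $\Sigma,\Delta,a,k$ as in Lemma \ref{lmix} with $a\ge v_0$. Put $\theta=1/17$, $\tau^2=\theta(a-v_0)$ and $v=v_0+\tau^2\ge\theta a$. The vector $(T/\sqrt v,U)$ is a linear bijective image of $X$. Its covariance matrix is $I$ under $\Sigma_0+\tau^2J$, and it is $I+M$ under $\Sigma_{(\theta)}$, where
\[
\|M\|^2=\theta^2\|\Delta\|^2+2\theta^2k'k/v\le\theta^2+4\theta\le1/4.
\]
By (\ref{etv}), $\tau\le\tau_*$. Therefore $\omega^2\le v_0+17\tau_*^2$, and Theorem \ref{tmain} applies, with $3\sqrt{17}<13$.

If $\Sigma_0+\tau^2J\in\K$ for all $\tau$, then $\tau_*=\infty$ and $L=\infty$. Conversely, $L=\infty$ implies $\omega=\infty$, so there are $\Sigma^{[j]}\in\K$ with $\|\Delta_j\|\le1$, $a_j\to\infty$ and $k_j'k_j\le2a_j$. In the coordinates $(T,U)$ this shows $(\Sigma^{[j]}-\Sigma_0)/a_j\to J$. For large $j$, the matrices $\Sigma_0+\tau^2(\Sigma^{[j]}-\Sigma_0)/a_j$ lie in $\K$. If $\K$ is closed, so does their limit $\Sigma_0+\tau^2J$.

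\subsection*{Proof of Theorem \ref{tfree}}
Rescale $c$ so that $v_0=1$. Then (\ref{ereduce}) with $j=0$ and Jensen's inequality give $L\ge2z$.

Suppose that $\omega^2\to1$, and take $\hat V$ from (\ref{evhat}). Then $m\to1$ and $\|A\|\to0$, so $E_{\Sigma_0}(\hat V-1)^2\to0$. Fix $\eta\in(0,\alpha/2)$, put $z_\eta=\Phi^{-1}(1-(\alpha-\eta)/2)$, and use the interval
\[
T\pm z_\eta\sqrt{1+\eta}\ \mbox{ if }|\hat V-1|\le\eta^3/C_0^2,\qquad T\pm q_\eta|\hat V|^{1/2}\ \mbox{ otherwise}.
\]
Let $\Sigma\in\K$. The second interval misses $\mu$ with probability at most $\eta$. If $\Var_\Sigma(T)\le1+\eta$, the first misses it with probability at most $\alpha-\eta$. Otherwise $E_\Sigma|\hat V-1|>\eta$, and by (\ref{ecw}) the first interval is used with probability at most $\eta\le\alpha-\eta$. So the procedure is valid. Under $\Sigma_0$, the second interval is used with probability tending to zero, and by the Cauchy--Schwarz inequality its contribution to the expected length vanishes. Hence $\limsup L\le2z_\eta\sqrt{1+\eta}$. Let $\eta\to0$.

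Conversely, suppose that $L\to2z$ but $\omega^2>1+\delta$ along a subsequence, with $\delta\in(0,1]$. Take $\Sigma_1$ from (\ref{ebad}). Apply Lemma \ref{lreduce} to valid sets with $l\to2z$, let $\eta\to0$ along the sequence, and put $y=\ell/2$. By (\ref{ereduce}),
\[
E_0\{h(z)+h'(z)(y-z)-h(y)\}\le o(1).
\]
By strict concavity, the integrand is nonnegative, and it is bounded away from zero outside any neighbourhood of $z$. So $y\to z$ in probability under $\pi\otimes Q_0$, and by (\ref{econtig}) also under $\pi\otimes Q_1$. Then (\ref{ereduce}) with $j=1$ gives
\[
1-\alpha\le h\left(z/\sqrt{1+\delta^2/16}\right)<1-\alpha,
\]
a contradiction.

\subsection*{Proof of Theorem \ref{tclass}}
The lower bound follows from Theorem \ref{tmain}. For the upper bound let $\bar\omega<\infty$. Take $\Sigma\in\K$ and $\Sigma_1\in\K_0$ with $\Lambda\|\Delta(\Sigma)-\Delta(\Sigma_1)\|\le1$, and let $T_1$ be the generalised least squares estimator under $\Sigma_1$.

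Since $N'\Sigma_1N\succeq\Lambda^{-1}I$, the matrix $\Sigma$ satisfies the constraint in the definition of $\omega(\K,\Sigma_1)$. So $\Var_\Sigma(T_1)\le\bar\omega^2$ and $N'\Sigma N\preceq2N'\Sigma_1N$. The difference $T-T_1$ is a linear function of $U$, and it is uncorrelated with $T_1$ under $\Sigma_1$. Hence
\[
\Var_\Sigma(T-T_1)\le2\Var_{\Sigma_1}(T-T_1)\le2\Var_{\Sigma_1}(T)\le2\Lambda v_0\le2\Lambda\bar\omega^2,
\]
and $\Var_\Sigma(T)\le6\Lambda\bar\omega^2=:\Omega^2$.

Apply Lemma \ref{lsep} to the set of all pairs $(\Lambda\{\Delta(\Sigma)-\Delta(\Sigma_1)\},\Var_\Sigma(T))$ with $\Sigma\in\K$ and $\Sigma_1\in\K_0$. Put
\[
\hat V=m+\Lambda\Big\{U'AU-\tr(A)-\sup_{\Sigma_1\in\K_0}\tr(A\Delta(\Sigma_1))\Big\}.
\]
Then $E_\Sigma\hat V\ge\Var_\Sigma(T)$ on $\K$. Under any $\Sigma_1\in\K_0$, the mean of $\hat V$ lies in $[0,m]$ and its standard deviation is at most $\sqrt2\Lambda^2\|A\|$. So $E|\hat V|\le\sqrt2\Lambda^2\Omega^2\le9\Lambda^3\bar\omega^2$, and Lemma \ref{lvalid} completes the proof.

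\subsection*{Proof of Theorem \ref{tgraph}}
{\em Upper bounds.} Write $\kappa=\kappa(H)$. If $\kappa=0$ there is nothing to prove. Otherwise $\kappa\ge1$, and $d=\lceil\kappa\rceil\le2\kappa$. Let $F$ be an edge-maximal subgraph of $H$ with all degrees at most $d$, and let $S$ be the set of its vertices of degree $d$. By maximality, $F$ contains every edge of $H-S$. By the definition of $\kappa$, either $|S|\ge\kappa$ or $e(H-S)\ge\kappa^2$. In both cases $2e(F)\ge d\kappa$.

Let $B$ be the adjacency matrix of $F$ divided by $2e(F)$, and $u=B\one$. The entries of $u$ are nonnegative with sum one, and
\[
u'u\le\max_iu_i\le\frac d{2e(F)}\le\frac1\kappa,\qquad\|B\|^2=\frac1{2e(F)}\le\frac1{\kappa^2}.
\]
With $Y=X-\mu\one$, put
\[
\hat W=(u'X)^2-X'BX=(u'Y)^2-Y'BY.
\]
Then $E\hat W=\Var(u'X)-\tr(B\Sigma)$. On $\K(H)$ the trace vanishes, so $u'X\pm q_\alpha|\hat W|^{1/2}$ is valid by Lemma \ref{lvalid}. For $\Sigma_0\in\K(H)$,
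\[
E_{\Sigma_0}|\hat W|\le\lambda_{\max}(\Sigma_0)(u'u+\sqrt2\|B\|)\le3\lambda_{\max}(\Sigma_0)/\kappa,
\]
which gives the upper bound in (a). For (b), use this construction with $H_t$. Then $\tr(B\Sigma)\le t$ on $\K$, so Lemma \ref{lvalid} applies to $\hat W+t$, and $E_I|\hat W+t|\le4\max\{t,1/\kappa(H_t)\}$.

{\em Lower bounds.} Now let $S$ attain the minimum defining $\kappa$. Let $f$ be the indicator vector of its complement, and $A$ the adjacency matrix of $H-S$, padded with zeros. The matrix $M=ff'-A$ has entries in $\{0,1\}$ and vanishes on the edges of $H$.

Take $\tau$ with $x=\tau^2\kappa\le1/6$. Then $\|\tau^2A\|^2\le2x^2\le1/4$. For a standard Gaussian $Z$, the distributions $\Nor(0,I+\tau^2M)$ and $\Nor(0,I+\tau^2J)$ are the mixtures over $Z$ of $\Nor(\tau Zf,I-\tau^2A)$ and $\Nor(\tau Z\one,I)$. By convexity of KL and (\ref{ekl}), their divergence is at most
\[
\tfrac12(2x^2+\tau^2|S|)\le\tfrac12(2x^2+x)\le\tfrac18.
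\]
Their total variation distance is therefore at most $1/4$.

Multiply both vectors by $\sqrt\lambda$, where $\lambda=\lambda_{\min}(\Sigma_0)$, and add an independent $\Nor(0,\Sigma_0-\lambda I)$ vector. This cannot increase the distance, and it produces the covariance matrices $\Sigma_0+\lambda\tau^2M\in\K(H)$ and $\Sigma_0+\lambda\tau^2J$. So $\tau_*^2\ge\lambda/(6\kappa)$, and Theorem \ref{tconst} gives the lower bound in (a).

In (b), $t<r$ implies $t\kappa(H_t)\le1$. The construction for $H_t$ with $\tau^2=t/6$ gives $I+\tau^2M\in\K$, because $M$ vanishes on $H_t$ and $\tau^2\le b_{ij}$ for all other pairs. So $\tau_*^2\ge r/6$, and Theorem \ref{tconst} applies again.

\subsection*{Proof of Corollary \ref{cgraph}}
By Theorem \ref{tgraph}, $L_n\asymp\kappa^{-1/2}$ with $\kappa=\kappa(H_n)$. This gives (a). If $H_n$ has $j$ disjoint edges, then $j\le|S|+e(H_n-S)$ for every $S$, so $j\le\kappa+\kappa^2$. If $H$ has no infinite family of disjoint edges, it has a finite maximal one. Removing its endpoints leaves no edge, so $\kappa$ stays bounded. This gives (b). Finally, $e(H_n)\le\kappa n+\kappa^2\le2\kappa n$, and the choice $S=\emptyset$ bounds $\kappa$ from above. Thus
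\begin{equation}\label{ekappa}
e(H_n)/(2n)\le\kappa\le\sqrt{e(H_n)},
\end{equation}
which gives (c).

\subsection*{Proof of Theorem \ref{tcheck}}
Write $Y=X-\mu\one$, $g=g_n$ and $\nu=n\Var(\bar X)$. The following facts hold, the second for $\Sigma\in\K(H_n)$:
\begin{gather}
Y'GY=e'Ge+2\bar Y\,\one'Ge+2g\bar Y^2,\qquad Y'Y=e'e+n\bar Y^2,\label{eid}\\
E(Y'GY)=n\nu-\tr(\Sigma),\label{emean}\\
\|G\|^2=2g,\qquad\one'G^2\one\le2gn.\label{enorm}
\end{gather}

{\em If (a) fails, so do (b), (c) and (d).} Along a subsequence let $g/n^2>\delta>0$. The matrix $I+G/(2n)$ lies in $\K(H_n)$, is within Frobenius distance $1/2$ of $I$, and has $\nu=1+g/n^2$. By (\ref{etv}), no estimator of $\nu$ is consistent at both matrices, so (d) fails. Also $\omega^2>(1+\delta)v_0$, so (c) fails by Theorem \ref{tfree}.

Take $\Sigma_1$ from (\ref{ebad}). Any check and $\hat\sigma$ are functions of $U$. By (\ref{econtig}), under $\Sigma_1$ the check is passed with probability tending to one, and $\hat\sigma\to1$ in probability. Conditioning on $U$ shows that the coverage of $\bar X\pm z\hat\sigma/\sqrt n$ is at most $h(z/\sqrt{1+\delta^2/16})+o(1)$. So (b) fails.

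{\em (a) implies (c).} Let $\Sigma\in\K(H_n)$ with $\|\Delta(\Sigma)\|\le1$. Then $\Cov(e)$ is within Frobenius distance one of $I-J/n$. Hence $\Cov(e)\preceq2I$ and $E\{e'(G+I)e\}\le n+\sqrt{n+2g}$. By (\ref{eid})--(\ref{enorm}) and the Cauchy--Schwarz inequality,
\[
n\nu=E\{Y'(G+I)Y\}\le n+\sqrt{n+2g}+4\sqrt{g\nu}+(2g+n)\nu/n.
\]
Dividing by $n$ gives $\nu\le1+o(1)$, uniformly in $\Sigma$. So $\omega^2/v_0\to1$, and Theorem \ref{tfree} applies.

{\em (a) implies (d).} Let $\Sigma\in\K(H_n)$ with $\Sigma\preceq2I$. Then $Y'(G+I)Y/n$ has mean $\nu$ and variance at most $8(n+2g)/n^2$. By (\ref{eid}) and (\ref{enorm}), its mean absolute difference from the estimator $e'(G+I)e/n$ is at most $\sqrt{32g}/n+2(2g+n)/n^2\to0$.

{\em (a) implies (b).} Let ${\cal C}_n$ be given by (\ref{echeck}), and note that $\delta_n\to0$. For i.i.d.\ standard Gaussian data, $e'Ge$ has mean $-2g/n$ and variance at most $4g\le4\delta_n^4n^2$. Also, $\one'Ge$ has mean zero and variance at most $2\delta_n^4n^3$. Since $\hat\sigma\to1$ and $\sum_ie_i^4/n\to3$ in probability, ${\cal C}_n$ is a check.

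To prove safety it suffices, by passing to subsequences, to consider $\Sigma_n\in\K(H_n)$ with $\liminf P({\cal C}_n)>0$, and to show that $\sqrt n\bar Y/\hat\sigma$ is asymptotically standard Gaussian. Rescale so that $\tr(\Sigma_n)=n$. Then $E\hat\sigma^2\le1$. For polynomials $R_n$ in $Y$ of degree at most two,
\begin{equation}\label{eprinciple}
R_n1({\cal C}_n)\to0\mbox{ in probability}\quad\Longrightarrow\quad E|R_n|\to0.
\end{equation}
Indeed, if $E|R_n|\ge\eta>0$ along a subsequence, (\ref{ecw}) would give $P({\cal C}_n)\le P\{|R_n|\le\epsilon\eta\}+o(1)\le C_0\sqrt\epsilon+o(1)$ for every $\epsilon>0$.

First take $R_n=Y'GY/(n(1+\nu))$. On ${\cal C}_n$, (\ref{eid}) gives
\[
|Y'GY|/n\le\delta_n\hat\sigma^2+2\delta_n\hat\sigma\sqrt n|\bar Y|+2\delta_n^4n\bar Y^2.
\]
As $E(n\bar Y^2)=\nu$, the right side has expectation $o(1+\nu)$, so (\ref{eprinciple}) applies. By (\ref{emean}), $(\nu-1)/(\nu+1)\to0$, that is, $\nu\to1$.

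Next let $S=\{i:\Var(Y_i)>1/\delta_n\}$, so that $|S|\le\delta_nn$, and take $R_n=\sum_{i\in S}Y_i^2/n$. On ${\cal C}_n$,
\[
R_n\le\frac2n\Big(|S|\sum_ie_i^4\Big)^{1/2}+2\bar Y^2\le4\sqrt{\delta_n}\,\hat\sigma^2+2\bar Y^2.
\]
So $ER_n\to0$ by (\ref{eprinciple}). The remaining sum $\sum_{i\notin S}Y_i^2/n$ has mean $1-ER_n$. Its variance is
\[
\frac2{n^2}\sum_{i,j\notin S}\Cov(Y_i,Y_j)^2\le\frac{2(n+2g)}{n^2\delta_n^2}\le4\delta_n^2.
\]
Hence $\hat\sigma^2=Y'Y/n-\bar Y^2\to1$ in probability. Since ${\cal L}(\sqrt n\bar Y)=\Nor(0,\nu)$ with $\nu\to1$, the proof is complete.

\end{document}
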